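\documentclass[journal, onecolumn, draftcls]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\Xhat}{\widehat{\ul X}}
\newcommand{\Aff}{\mathrm{A}}
\newcommand{\nmax}{n_{\max}}
\newcommand{\Xmax}{X_{\max}}
\newcommand{\Amax}{A_{\max}}
\newcommand{\Bmax}{B_{\max}}
\newcommand{\Cmax}{C_{\max}}
\newcommand{\Llev}{L_{\rm lev}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}

\title{A Short Proof of the Error Bound for Noisy Tensor Completion with a
Sparse Canonical Polyadic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the error bound of Jain, Gutierrez and
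Haupt for complexity-regularized maximum likelihood completion of a tensor with
a sparse canonical polyadic (CP) factor. We bound one small moment of the
likelihood ratio, averaging over the sampling set and the noise together. This
replaces the concentration inequalities and the division into good and bad
sampling sets on which the existing proof depends. The resulting bound is also
stronger: the leading constant falls from $3$ to $3/2$, two additive terms
disappear, and smaller regularization parameters are covered. We then
specialize the bound to Gaussian noise.
\end{abstract}

\begin{IEEEkeywords}
Noisy tensor completion, sparse CP factor, penalized likelihood, oracle
inequality, Hellinger affinity.
\end{IEEEkeywords}

\section{Introduction}
A matrix with few degrees of freedom can be estimated from noisy measurements of
a small fraction of its entries. Guarantees for this \emph{matrix completion}
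problem are available for low-rank matrices \cite{CandesPlan} and for matrices
with a sparse factor \cite{NMC}. For multi-way data, the CP decomposition
\cite{KoldaBader} takes the place of a matrix factorization and leads to a
corresponding \emph{tensor completion} problem.

Here we revisit the analysis of Jain, Gutierrez and Haupt \cite{JGH}, who
treated third-order tensors with one sparse CP factor. Their main theorem
applies to general noise distributions. It bounds the risk of an
$\ell_0$-penalized maximum likelihood estimate by the best trade-off between
approximation error and number of parameters. The difficulty is that the
estimate is fitted on a random subset of the entries but judged on all of them.

\subsection{Our Contributions}
Theorem~\ref{thm:main} contains \cite[Theorem~1]{JGH} and improves its
constants. The proof has three short steps: a moment calculation for a single
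entry, a weighted count of the candidates, and a comparison of the estimate with
a fixed candidate. Its only tools are Jensen's inequality and $1+x\le e^x$, and
no earlier risk bound or concentration inequality is invoked. We also derive the
Gaussian bound of \cite{JGH} with explicit constants.

\subsection{Relation with existing works}
The proof in \cite{JGH} adapts the one given for matrices by Soni, Jain, Haupt
and Gonella \cite{NMC}. Two applications of the Craig--Bernstein inequality,
each followed by a union bound, show that most sampling sets are ``good'': they
roughly preserve both the Kullback--Leibler divergence and the log-affinity of
every candidate. A penalized likelihood bound is then proved conditionally on a
good set. Finally the bad sets are accounted for, leaving a remainder of order
$(\log m)/m$, where $m$ is the expected sample size. For these last two stages
\cite{JGH} refers to \cite[Lemma~A.1]{NMC}. Later bounds for other tensor
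models have the same form \cite{ZhangNg1,ZhangNg2}, and the recent work
\cite{Chen} still proceeds through good sampling sets. We know of no earlier
proof of the theorem that avoids them.

The comparison step below is not new. It is the resolvability argument of Barron
and Cover \cite{BarronCover}, in the form due to Li and Barron \cite{Li} (see
\cite{Brinda} for an exposition), and it is also the basis of \cite{NMC}. The
closest precedent for our proof is the work of Zhang
\cite[Theorems~2.1 and~4.1]{Zhang}, from which we take the idea that a heavier
penalty allows a smaller power of the likelihood ratio. Treating a random design
as part of the data is likewise familiar \cite{Kawakita,Alquier}, as are the
passage from such moment bounds to other risks \cite{GrunwaldMehta} and the use
of summable weights in place of codes \cite{BirgeMassart}. What we add is the
observation, recorded in Lemma~\ref{lem:moment}, that under Bernoulli sampling a
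sufficiently small power controls the log-affinity of the \emph{whole} tensor up
to an absolute constant. The penalty assumed in \cite{JGH} is large enough to
allow such a power.

\subsection{Outline}
Section~\ref{sec:setup} recalls the model and the estimate.
Section~\ref{sec:result} states the theorem and its Gaussian corollary, and
Section~\ref{sec:conclusion} concludes. All proofs are given in full in the
appendix, Section~\ref{sec:appendix}.

\subsection{Notation}
Logarithms are natural unless a base is shown. For probability densities $p,q$
with respect to a common measure, the Kullback--Leibler divergence and the
Hellinger affinity are
\[
D(p\|q)=\E_p\left[\log\frac pq\right],\qquad
\Aff(p,q)=\Aff(q,p)=\E_p\left[\sqrt{\frac qp}\,\right]\in[0,1].
\]
Tensors are underlined. A single letter $u=(i,j,k)$ stands for a location in
$[n_1]\times[n_2]\times[n_3]$, and $X_u$ is the entry of $\ul X$ there. We write
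$\|\cdot\|_0$, $\|\cdot\|_\infty$ and $\|\cdot\|_F$ for the number of nonzero
entries, the largest absolute entry and the Frobenius norm. Given
$A\in\R^{n_1\times F}$, $B\in\R^{n_2\times F}$ and $C\in\R^{n_3\times F}$, the
tensor $[A,B,C]$ has entries $\sum_{f=1}^F A_{i,f}B_{j,f}C_{k,f}$. We put
$N=n_1n_2n_3$ and $\nmax=\max\{n_1,n_2,n_3,F\}$.

\section{Problem Setup}\label{sec:setup}
The setting is that of \cite{JGH}. We assume throughout that $\nmax\ge2$ and
$1\le m\le N$.\footnote{These conditions are implicit in
\cite[Theorem~1]{JGH}, whose proof takes $\nmax\ge4$ and $m$ a positive
integer.}

\subsection{Data model}
The unknown tensor is $\ul X^*=[A^*,B^*,C^*]$, where $C^*$ is sparse and
\[
\|A^*\|_\infty\le\Amax,\quad \|B^*\|_\infty\le\Bmax,\quad
\|C^*\|_\infty\le\Cmax,\quad \|\ul X^*\|_\infty\le\Xmax/2 .
\]
This structure is needed only for Corollary~\ref{cor:gauss}.

\subsection{Observation setup}
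Each location belongs to the sampling set $S$ independently with probability
$\gamma=m/N$. Given $S$, the observations $Y_u$, $u\in S$, are independent with
densities $p_{X^*_u}$ from a known family $\{p_x\}$. The likelihood of a tensor
$\ul X$ is thus
\[
p_{\ul X_S}(\ul Y_S)=\prod_{u\in S}p_{X_u}(Y_u).
\]
The symbol $p_{\ul X}$ denotes the product density over all $N$ locations, so
that
\[
D(p_{\ul X^*}\|p_{\ul X})=\sum_u D(p_{X^*_u}\|p_{X_u}),\qquad
\Aff(p_{\ul X},p_{\ul X^*})=\prod_u\Aff(p_{X_u},p_{X^*_u}).
\]
An expectation without a subscript is taken over $S$ and $\ul Y_S$ jointly.

\subsection{Estimation procedure}
Fix $\beta\ge1$ and let $\Llev=2^{\lceil\log_2(\nmax^\beta)\rceil}$. Place
$\Llev$ equally spaced levels, endpoints included, in each of
$[-\Amax,\Amax]$, $[-\Bmax,\Bmax]$ and $[-\Cmax,\Cmax]$. The class $\X'$
consists of all $\ul X=[A,B,C]$ with $\|\ul X\|_\infty\le\Xmax$ whose factors
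have their entries at the respective levels, except that entries of $C$ may also
be zero. Each candidate is regarded as carrying its factorization, so that
$\|C\|_0$ is unambiguous. For a nonempty $\X\subseteq\X'$ and $\lambda>0$, the
estimate is
\begin{equation}\label{eq:estimate}
\Xhat\in\argmin_{\ul X=[A,B,C]\in\X}
\left\{-\log p_{\ul X_S}(\ul Y_S)+\lambda\|C\|_0\right\},
\end{equation}
with ties resolved by any measurable rule.

\section{Main result}\label{sec:result}
We state the sharper bound first, followed by the form in which it appears in
\cite{JGH}.

\begin{thm}\label{thm:main}
In the setting of Section~\ref{sec:setup}, let $Q_D$ be a real number with
\begin{equation}\label{eq:QD}
Q_D\ge\max_{\ul X\in\X}\max_u D(p_{X^*_u}\|p_{X_u}),
\end{equation}
and put $t=(\beta+3)\log\nmax$. For every $\lambda\ge2t$, the estimate
\eqref{eq:estimate} satisfies
\begin{equation}\label{eq:sharp}
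\frac{\E\big[-2\log\Aff(p_{\Xhat},p_{\ul X^*})\big]}{N}
\le\left(1+\frac{tQ_D}{\lambda}\right)\min_{\ul X\in\X}
\left\{\frac{D(p_{\ul X^*}\|p_{\ul X})}{N}
+\lambda\,\frac{(n_1+n_2)F+\|C\|_0}{m}\right\}.
\end{equation}
In particular, if
\begin{equation}\label{eq:lambda}
\lambda\ge4(\beta+2)\left(1+\frac{2Q_D}{3}\right)\log\nmax,
\end{equation}
then \eqref{eq:sharp} holds with leading factor at most $3/2$, and hence
\begin{multline}\label{eq:original}
\frac{\E\big[-2\log\Aff(p_{\Xhat},p_{\ul X^*})\big]}{N}
\le\frac{8Q_D\log m}{m}\\
+3\min_{\ul X\in\X}\left\{\frac{D(p_{\ul X^*}\|p_{\ul X})}{N}
+\left(\lambda+\frac{8Q_D(\beta+2)\log\nmax}{3}\right)
\frac{(n_1+n_2)F+\|C\|_0}{m}\right\}.
\end{multline}
\end{thm}
\begin{proof}
See Section~\ref{sec:mainproof}.
\end{proof}

The assertion that \eqref{eq:lambda} implies \eqref{eq:original} is
\cite[Theorem~1]{JGH}. Observe that the weaker requirement $\lambda\ge2t$ does
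not involve $Q_D$. The role of the larger penalty \eqref{eq:lambda} is to make
the leading factor an absolute constant.

\subsection{Gaussian Noise Case}
Suppose now that $p_x$ is the normal density with mean $x$ and known variance
$\sigma^2$. As in \cite{JGH}, take $\X=\X'$ and
\begin{equation}\label{eq:beta}
Q_D=\frac{2\Xmax^2}{\sigma^2},\qquad
\beta=1+\frac{\log(14K+1)}{\log\nmax},\qquad\text{where }
K=\frac{F\Amax\Bmax\Cmax}{\Xmax}.
\end{equation}
We then recover \cite[Corollary~1]{JGH} in the following explicit form.

\begin{cor}\label{cor:gauss}
With these choices, and with equality in \eqref{eq:lambda},
\[
\frac{\E\|\Xhat-\ul X^*\|_F^2}{N}
\le(24\sigma^2+33\Xmax^2)(\beta+2)\log(\nmax)\,
\frac{(n_1+n_2)F+\|C^*\|_0}{m}.
\]
\end{cor}
\begin{proof}
See Section~\ref{sec:gaussproof}.
\end{proof}

\begin{rmk}
The proof of Theorem~\ref{thm:main} raises the likelihood ratio to a power $s$
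and yields the leading factor $1+sQ_D$. The classical choice $s=1/2$ gives
$1+Q_D/2$, which does not suffice for \eqref{eq:original} when $Q_D$ is large.
The loss arises because an entry that is missing with probability $1-\gamma$ has
affinity at least $1-\gamma$ in the joint experiment, however poor the candidate
is there. Under \eqref{eq:lambda} we can choose $s$ with $sQ_D\le1/2$.
\end{rmk}

\begin{rmk}
The CP structure enters the proof only through the count \eqref{eq:count}.
Consider any finite class with $\sum_{\ul X}2^{-\pen(\ul X)}\le1$ and the
penalty $\xi\pen(\ul X)$, where $\xi\ge2(1+2Q_D/3)\log2$. The rest of the proof
applies unchanged with $(\pen,\log2,\xi)$ in place of $(\nu,t,\lambda)$. It
gives the general oracle inequality \cite[Lemma~1]{JGH} with leading factor
$1+Q_D(\log2)/\xi\le7/4$ and no remainder.
\end{rmk}

\section{Conclusion and Future Directions}\label{sec:conclusion}
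We have obtained the error bound of \cite{JGH}, with better constants, from a
single moment of the likelihood ratio. At no point is the sampling set required
to be representative of the whole tensor. The argument does rely on a discrete
class of candidates and on global minimization of the penalized likelihood. It
would be interesting to find an equally short analysis for continuous factors,
or for the output of the iterative algorithm proposed in \cite{JGH}.

\section{Appendix}\label{sec:appendix}

\subsection{Proof of Main Theorem}\label{sec:mainproof}
For a candidate $\ul X=[A,B,C]\in\X$, denote its likelihood ratio, loss and
number of parameters by
\[
R(\ul X)=\frac{p_{\ul X_S}(\ul Y_S)}{p_{\ul X^*_S}(\ul Y_S)},\qquad
H(\ul X)=-2\log\Aff(p_{\ul X},p_{\ul X^*}),\qquad
\nu(\ul X)=(n_1+n_2)F+\|C\|_0 .
\]
By \eqref{eq:QD}, $-\log R(\ul X)$ is integrable, and its mean is
$\gamma D(p_{\ul X^*}\|p_{\ul X})$. Since $\X$ is finite, $\log R(\Xhat)$ is
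integrable as well. We need one moment bound, which is proved in
Section~\ref{sec:lemproof}.

\begin{lemma}\label{lem:moment}
For every $\ul X\in\X$ and $0<s\le1/2$, the loss $H(\ul X)$ is finite and
\[
\E\big[R(\ul X)^s\big]\le\exp\left(-\frac{s\gamma H(\ul X)}{1+sQ_D}\right).
\]
\end{lemma}

We first count the candidates with weights $e^{-t\nu(\ul X)}$. Since
$\Llev\le2\nmax^\beta\le\nmax^{\beta+1}$, the number $z=\Llev e^{-t}$ satisfies
$z\le\nmax^{-2}\le1/4$. In the sum over all triples of discretized factors, each
entry of $A$ or $B$ contributes a factor $z$, and each of the
$n_3F\le\nmax^2$ entries of $C$ contributes a factor at most $1+z$. Therefore
\begin{equation}\label{eq:count}
\sum_{\ul X\in\X}e^{-t\nu(\ul X)}
\le z^{(n_1+n_2)F}(1+z)^{n_3F}\le z\,e^{zn_3F}\le\frac e4<1 .
\end{equation}

Now set $s=t/\lambda\le1/2$ and
\[
W(\ul X)=\frac{\gamma H(\ul X)}{1+sQ_D}+\log R(\ul X)-\lambda\nu(\ul X).
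\]
Lemma~\ref{lem:moment} says that $\E[e^{sW(\ul X)}]\le e^{-t\nu(\ul X)}$ for
each fixed candidate. Using $1+x\le e^x$, then bounding one term of a
nonnegative sum by the whole sum, and finally applying \eqref{eq:count}, we get
\[
1+s\,\E\big[W(\Xhat)\big]\le\E\big[e^{sW(\Xhat)}\big]
\le\sum_{\ul X\in\X}\E\big[e^{sW(\ul X)}\big]\le1 .
\]
Thus $\E[W(\Xhat)]\le0$. The function $-\log R+\lambda\nu$ differs from the
objective in \eqref{eq:estimate} by a term that is the same for all candidates,
so $\Xhat$ minimizes it. Hence, for every fixed $\ul X\in\X$,
\begin{align*}
\frac{\gamma\,\E[H(\Xhat)]}{1+sQ_D}
&\le\E\big[-\log R(\Xhat)+\lambda\nu(\Xhat)\big]\\
&\le\E\big[-\log R(\ul X)+\lambda\nu(\ul X)\big]
=\gamma D(p_{\ul X^*}\|p_{\ul X})+\lambda\nu(\ul X).
\end{align*}
Multiplying by $(1+sQ_D)/m$ and recalling that $\gamma=m/N$ gives
\eqref{eq:sharp}.

Finally, $\beta\ge1$ gives $4(\beta+2)\ge3(\beta+3)$, so \eqref{eq:lambda}
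implies $\lambda\ge(3+2Q_D)t$. Then $\lambda\ge2t$ and $tQ_D/\lambda\le1/2$. The
additional terms in \eqref{eq:original} are nonnegative, so \eqref{eq:original}
follows from \eqref{eq:sharp}. \qed

\subsection{Proof of Lemma}\label{sec:lemproof}
Fix a location $u$ and write $p=p_{X^*_u}$, $q=p_{X_u}$ and
$h_u=-2\log\Aff(p,q)\ge0$. Jensen's inequality, applied to the convex function
$-\log x$ and to the concave function $x^{2s}$, gives
\[
h_u\le D(p\|q)\le Q_D
\qquad\text{and}\qquad
\E_p\big[(q/p)^s\big]\le\Aff(p,q)^{2s}=e^{-sh_u}\le\frac1{1+sh_u}.
\]
The location $u$ contributes to $R(\ul X)^s$ the factor $(q(Y_u)/p(Y_u))^s$ if
$u\in S$, and the factor $1$ otherwise. The mean of this factor is therefore at
most
\[
1-\gamma+\frac{\gamma}{1+sh_u}
=1-\frac{s\gamma h_u}{1+sh_u}
\le\exp\left(-\frac{s\gamma h_u}{1+sQ_D}\right).
\]
The factors at different locations are independent, and $\sum_uh_u=H(\ul X)$.
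Taking the product over $u$ proves the lemma. \qed

\subsection{Proof of Corollary~\ref{cor:gauss}}\label{sec:gaussproof}
For normal densities,
\[
D(p_x\|p_y)=\frac{(x-y)^2}{2\sigma^2},\qquad
-2\log\Aff(p_x,p_y)=\frac{(x-y)^2}{4\sigma^2},
\]
so the value of $Q_D$ in \eqref{eq:beta} satisfies \eqref{eq:QD}. Following
\cite{JGH}, we compare with a rounded version $\ul X^\circ$ of $\ul X^*$. Move
each entry of $A^*$ and $B^*$, and each nonzero entry of $C^*$, to a nearest
level. An entry of $A^*$ moves by at most $\Amax/(\Llev-1)$ and stays in
$[-\Amax,\Amax]$, and likewise for the other factors. By \eqref{eq:beta},
$\Llev-1\ge\nmax(14K+1)-1\ge14K\nmax$. Changing one factor at a time, we find
\[
\|\ul X^\circ-\ul X^*\|_\infty\le\frac{3F\Amax\Bmax\Cmax}{\Llev-1}
\le\frac{\Xmax}{4\nmax}.
\]
In particular $\|\ul X^\circ\|_\infty\le\Xmax$, so $\ul X^\circ\in\X'$. Also
$\nu(\ul X^\circ)\le\nu^*$, where $\nu^*=(n_1+n_2)F+\|C^*\|_0$. Evaluating
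\eqref{eq:sharp} at $\ul X^\circ$, with leading factor $3/2$, and multiplying by
$4\sigma^2$ yields
\[
\frac{\E\|\Xhat-\ul X^*\|_F^2}{N}
\le\frac{3\Xmax^2}{16\,\nmax^2}
+(24\sigma^2+32\Xmax^2)(\beta+2)\log(\nmax)\,\frac{\nu^*}{m}.
\]
Since $\nu^*/m\ge n_1/N\ge\nmax^{-2}$ and $(\beta+2)\log\nmax\ge1$, the first
term on the right is at most $\Xmax^2(\beta+2)\log(\nmax)\,\nu^*/m$. This proves
the corollary. \qed

\end{document}
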